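# Chattering Abnormal Geodesics and Switching Lower Bounds for a Family of McKeithan Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct temperature-controlled McKeithan networks whose time minimal trajectories cannot be described by a bounded number of arcs. In the basic family, the two forward reactions share one activation energy, the two dissociations share a larger one, and the second complex dissociates fast. Starting from a suitable equilibrium, the largest yield is attained in finite time, and only along abnormal geodesics with infinitely many switchings. Starting from pure reactants, the least number of heating and cooling phases needed to come within $\varepsilon$ of this yield is asymptotic to $\log(1/\varepsilon)/(5\log\mu)$, where $\mu=4.130\ldots$ is Fuller's ratio. When the temperature is confined to a suitable compact interval, a logarithmic lower bound holds on an open set of networks.

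**Keywords:** time minimal control, abnormal geodesics, Fuller phenomenon, chemical reaction networks.

## Introduction

Let $\dot q=F_0(q)+uF_1(q)$, $|u|\le1$, be a system to be steered in minimum time to a hypersurface $N$. By the Maximum Principle [1], minimizers are projections of extremals. These projections are called geodesics, and they are abnormal if the Hamiltonian vanishes. The geometric method builds the synthesis from bang and singular arcs. To pass from local to global syntheses, one needs a bound on the number of arcs.

Our case study is the McKeithan network
$$T+M\xrightarrow{k_1}A\xrightarrow{k_2}B,\qquad A\xrightarrow{k_3}T+M,\qquad B\xrightarrow{k_4}T+M.$$
The rates obey the Arrhenius law, the control is the derivative of $k_1$, and $N$ prescribes the concentration $d$ of $A$.

For two consecutive irreversible first-order reactions, with a ratio of concentrations as target, Bonnard and de Morant [2] obtained a global synthesis with at most two switchings; see also [3]. The program was extended to the McKeithan network in [4, 5]. Bonnard, Rouot and Wembe [6] describe the syntheses near abnormal points of $N$ up to codimension two, each with a few arcs. These results for the McKeithan network are local, and we know of no earlier global bound or counterexample.

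We show that the global bound does not exist. The examples form a family $\Sigma_\eta$, with $\eta>0$ small, in which reactions 1 and 2 share an activation energy, reactions 3 and 4 share a larger one, and $k_4/k_3$ is of order $\eta^{-2}$.

- From one equilibrium $P$, the largest yield $d^*$ is attained. Every trajectory attaining it is abnormal and switches infinitely often (Theorem 3.1).
- From pure reactants, we determine the asymptotics, as $d\uparrow d^*$, of the least number of heating and cooling phases needed to produce $d$ (Theorem 3.2).
- For a compact temperature range containing the working range of $\Sigma_\eta$, a logarithmic lower bound holds on an open set of networks having $\Sigma_\eta$ in its closure (Theorem 4.1).

The first two results hold in particular for the model of [6], which has no temperature bounds. They leave its local classification intact. The chattering starts at a point off $N$ where the drift vanishes and the Legendre–Clebsch condition degenerates.

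Chattering was discovered by Fuller [7], and its local theory is due to Kupka [8] and to Zelikin and Borisov [9]. It is a familiar idea that bounding the derivative of a control raises the order of a singular arc. Exponential convergence of truncated chattering controls was proved by Zelikin and Zelikina [10]; see also [11]. Theorem 4.1 uses the classical idea that periodic operation can outperform steady states [12]. What is new here is to find these mechanisms in the McKeithan equations and to prove that they govern all globally optimal and nearly optimal trajectories.

Section 1 recalls the tools. Section 2 constructs the networks and their semi-normal form. Section 3 studies the abnormal geodesics and counts the phases, and Section 4 treats the open set.

## 1. General concepts and results

### 1.1. Maximum Principle

Put $H=p\cdot(F_0+uF_1)$ and $\Phi=p\cdot F_1$. An *extremal* is a solution of the Hamiltonian equations with $p\ne0$ and $u\Phi=|\Phi|$ almost everywhere. Along it, $H$ is a constant $\mathbf M$. The extremal is *abnormal* if $\mathbf M=0$, *singular* if $\Phi\equiv0$, and a *BC-extremal* if $p(t_f)\perp N$.

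A *concatenation* is a trajectory made of finitely many arcs, each either bang ($u\equiv\pm1$) or the projection of a singular extremal with smooth control.

Suppose that a trajectory maximizes a smooth function $\psi(q(t_f))$, with $q(0)$ and $t_f$ fixed and $q(t_f)$ in a submanifold $S$. Then it lifts to an extremal with $p(t_f)-\lambda\,d\psi\perp S$ for some $\lambda\ge0$ [1]. If the endpoint is free, one can take $p(t_f)=d\psi$.

### 1.2. High-order Maximum Principle

Suppose in addition that $q=(z,v)$, that the system is $\dot z=F(z,v)$, $\dot v=u$, and that the above lift is unique up to a positive factor. On every interval where $u$ is smooth and $|u|<1$, the generalized Legendre–Clebsch condition [13] gives
$$p_z\cdot\partial_v^2F\le0.\tag{1}$$

### 1.3. A brief recap about Fuller's problem

Fix $a>0$ and $\omega\in\mathbb R^2\setminus\{0\}$. With time reversed, Fuller's problem reads
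$$V(\omega)=\min\Big\{\int_{-\infty}^0\xi^2\ :\ \xi'=\nu,\ |\nu'|\le a,\ (\xi,\nu)(0)=\omega\Big\}.$$
We use the following facts [7], [9, Ch. 2].

- The minimizer is unique and vanishes identically before some finite time. Afterwards it is bang-bang and crosses $\nu=0$ transversally infinitely often, with $\xi\neq0$ at the crossings.
- From one crossing to the next, $\xi$ is multiplied by $-\mu^2$, where
$$\mu=\sqrt{\frac{1+2\gamma_0}{1-2\gamma_0}}=4.130\ldots,\qquad \gamma_0=\sqrt{\frac{\sqrt{33}-1}{24}}.$$
- The switching function is a multiple of the second primitive of $\xi$ that vanishes near $-\infty$. On the closed interval between two consecutive crossings it has exactly one zero, which is interior and simple.

For $\omega=(\pm1,0)$, we denote by $-\ell$ the time of the last crossing before $0$.

## 2. The McKeithan network near a degenerate equilibrium

### 2.1. Notations and concepts

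Let $x,y$ be the concentrations of $A,B$, let $v=k_1$, and put $\phi(z)=(\delta_1-z)(\delta_2-z)$. The model of [6] is
$$\begin{aligned}
\dot x&=v\,\phi(x+y)-\beta_2v^{\alpha_2}x-\beta_3v^{\alpha_3}x,\\
\dot y&=\beta_2v^{\alpha_2}x-\beta_4v^{\alpha_4}y,\\
\dot v&=u,\qquad |u|\le1 .
\end{aligned}\tag{2}$$
Here $\alpha_i$ is the ratio of the activation energies of reactions $i$ and $1$. A *network* is a choice of the eight positive parameters.

The triangle $\Delta=\{x,y\ge0,\ x+y\le\min(\delta_1,\delta_2)\}$ is forward invariant. For constant $v$, there is a unique equilibrium in its interior. It is asymptotically stable and attracts the whole interior [14], [5, Theorem 1].

We require $v$ to stay in an interval $I\subset(0,\infty)$, possibly the whole half-line. The state of *pure reactants* is $O=(0,0,v_0)$, with any $v_0\in I$. A *phase* of a trajectory is a time interval on which $v$, hence the temperature, is monotone. We denote by $n(d)$ the least number of phases into which a trajectory from $O$ to $\{x=d\}$ can be divided.

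### 2.2. Construction and semi-normal form

Fix arbitrary $\delta_1,\delta_2,b>0$ and $\alpha>1$. Put $m=(\alpha-3)/(\alpha-1)$ and fix
$$0<a\le 2^{-|m|}/2400.$$
Let $x_0\in(0,\min(\delta_1,\delta_2))$ solve $\phi(x_0)=bx_0$, and let $\kappa_0=-\phi'(x_0)>0$. Consider the following equations in $(x_*,R)$:
$$\phi(x_*+y_*)=(b+\eta)x_*,\qquad R=\kappa b+(\kappa+b)\eta+2\eta^2,\tag{3}$$
where $y_*=b\eta x_*/R$ and $\kappa=-\phi'(x_*+y_*)$. At $\eta=0$ they have the solution $(x_0,\kappa_0b)$, with invertible triangular Jacobian. This solution continues analytically to small $\eta$.

**Definition 2.1.** For small $\eta>0$, put $r=R/\eta^2$ and $v_*=\sqrt{(\alpha-1)/(ar\eta)}$. The network $\Sigma_\eta$ is given by
$$\alpha_2=1,\quad\alpha_3=\alpha_4=\alpha,\quad\beta_2=b,\quad\beta_3=\eta v_*^{1-\alpha},\quad\beta_4=r\beta_3 .$$
We set $P=(x_*,y_*,v_*)$.

Introduce the variables
$$X=r\log\frac{x}{x_*},\quad Y=\frac y{y_*},\quad \xi=\log Y,\quad\zeta=X-\xi,\quad W=\Big(\frac v{v_*}\Big)^{\alpha-1},\quad\nu=1-W,$$
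and the new time $ds=r\eta v\,dt$. Along trajectories, primes denote $d/ds$. We always assume that the interior of $I$ contains the *working range* $J=\{v:1/2\le W\le2\}$.

**Proposition 1.** *In the coordinates $(\zeta,\xi,W)$, the network $\Sigma_\eta$ reads*
$$\zeta'=\Gamma(\zeta,\xi),\qquad\xi'=E(\zeta,\xi)-W,\qquad W'=aW^mu.\tag{4}$$
*Moreover:*

1. *$E(0,0)=1$, $\Gamma(0,0)=\Gamma_\xi(0,0)=0$, and $\Gamma_\zeta<0$ in the interior of $\Delta$.*
2. *As $\eta\to0$, $E\to e^{-\xi}$ and $\Gamma\to2-2\cosh\xi$, with all derivatives, uniformly on compact sets.*

*Proof. Computation.* We have $X'=h-W$, and (4) holds with
$$h=\frac1\eta\Big(\frac{\phi(x+y)}x-b\Big),\qquad E=\frac{bx}{r\eta y}=e^{X/r-\xi},\qquad\Gamma=h-E .$$
At $P$ one has $h=E=1$. On $\Delta$, the function $h$ is nonincreasing in $x$ and in $y$. Since $\partial_\zeta=(x/r)\partial_x$, we get $\Gamma_\zeta<0$. Since $\partial_\xi=(x/r)\partial_x+y\partial_y$, we find
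$$r\eta\,\Gamma_\xi(0,0)=(r-2)\eta-\kappa-b-\kappa b/\eta,$$
which vanishes by (3).

*Limit.* Substitute $x=x_*e^{\eta^2X/R}$ and $y=\eta bx_*Y/R$. Then $\eta h$ is analytic in $(\eta,X,Y)$ up to $\eta=0$, and it equals $\eta-\eta(Y-1)+O(\eta^2)$. Hence $h$ extends analytically to $\eta=0$, with value $2-Y$. ∎

Put
$$K=\{-3\le\zeta\le1,\ 1/3\le Y\le3,\ 1/2\le W\le2\},\qquad\rho=|\nu|+|\xi|^{1/2}.$$
There is $\eta_0>0$ such that, on $K$ and uniformly for $\eta\le\eta_0$,
$$\Gamma=-c\,\xi^2+O(|\xi|^3+|\zeta|),\quad E=1+O(|\xi|+|\zeta|),\quad\Gamma_{\xi\xi}\le-1,\quad-1\le\Gamma_\zeta<0,\tag{5}$$
where $c=c(\eta)\in[1/2,2]$. Consequently,
$$(e^s\zeta)'\le-\tfrac12e^s\xi^2\qquad\text{in }K\cap\{\zeta\le0\}.\tag{6}$$

The following quantity measures how much a state can be improved.

**Definition 2.2.** Write $\hat q\succeq q$ if $\hat W=W$ and $24|\hat\xi-\xi|\le\hat\zeta-\zeta$. For an initial point $q_0$ and $q\in K$, the *gap* $G_{q_0}(q)$ is the supremum of $\hat\zeta-\zeta$ over the points $\hat q\in K$ that are accessible from $q_0$ and satisfy $\hat q\succeq q$. It is $0$ if there is no such point.

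### 2.3. Blow-up at the equilibrium

**Proposition 2.** *Consider trajectories of the networks $\Sigma_\eta$, $\eta\le\eta_0$, which lie in $K\cap\{\zeta\le0\}$ on $[s_0-1,s_0]$. Write $\rho=\rho(s_0)$, assumed positive, and $G=G_P(q(s_0))$.*

1. *Take a sequence of such trajectories with $\rho+G/\rho^5\to0$. Then $\zeta(s_0)/\rho^5$ is bounded. Along a subsequence, $(\xi/\rho^2,\nu/\rho)(s_0+\rho\sigma)$ converges to a minimizer of Fuller's problem, locally uniformly in $\sigma\le0$.*
2. *There are $\bar\rho>0$ and $C\ge2$, independent of $\eta$ and $I$, with the following property. If $\rho\le\bar\rho$ and $G\le\bar\rho\rho^5$, then $|\zeta(s_0)|\le C\rho^5$, and some $s_1\in[s_0-C\rho,s_0)$ satisfies*
$$\nu(s_1)=0,\qquad\rho/C\le\rho(s_1)\le\rho/2.$$
3. *If in addition $\nu(s_0)=0$, one can choose $s_1$ so that $\nu\not\equiv0$ on $[s_1,s_0]$ and so that*
$$\rho/\rho(s_1)\to\mu,\qquad(s_0-s_1)/\rho\to\ell,$$
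*uniformly as $\rho+G/\rho^5\to0$.*

*Proof. Normalization.* Use the time $\sigma$ and the variables $\tilde\zeta=\zeta/(c\rho^5)$, $\tilde\xi=\xi/\rho^2$, $\tilde\nu=\nu/\rho$. By (5), on bounded sets,
$$\frac{d\tilde\zeta}{d\sigma}=-\tilde\xi^2+O(\rho),\qquad\frac{d\tilde\xi}{d\sigma}=\tilde\nu+O(\rho),\qquad\frac{d\tilde\nu}{d\sigma}=-au+O(\rho).\tag{7}$$
After extraction, $(\tilde\xi,\tilde\nu)(0)$ tends to some $\omega\ne0$.

*A competitor.* Start from $P$. Apply $u=\lambda_1+\lambda_2\sigma$ during one unit of rescaled time, with $\lambda$ in a small disc. Then apply the Fuller control leading from $0$ to $\omega$.

For the limit of (7), the final value of $(\tilde\xi,\tilde\nu)$ is an invertible affine function of $\lambda$, equal to $\omega$ at $\lambda=0$. The corresponding maps for (7) are continuous and converge uniformly to this function. By Brouwer's theorem, there are parameters $\lambda\to0$ for which the competitor ends exactly at the values of $\xi$ and $W$ of $q(s_0)$. Its final $\tilde\zeta$ tends to $-V(\omega)$. Since $G=o(\rho^5)$, the given trajectories satisfy
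$$\liminf\tilde\zeta(0)\ge-V(\omega).$$
This applies to every subsequence, so $\tilde\zeta(0)$ is bounded.

*Compactness.* By (6), $|\zeta|\le e|\zeta(s_0)|$ on $[s_0-1,s_0]$, so $\tilde\zeta$ is bounded. In $K$, the derivative $d\tilde\nu/d\sigma$ is bounded and $|d\tilde\xi/d\sigma|\le|\tilde\nu|+O(\rho)(|\tilde\xi|+1)$. The rescaled curves are therefore locally bounded, and a subsequence converges to an admissible curve of Fuller's problem. Since $\tilde\zeta\le0$, the limit satisfies, for every $S>0$,
$$\int_{-S}^0\tilde\xi^2=\lim\big(\tilde\zeta(-S)-\tilde\zeta(0)\big)\le V(\omega).$$
It is thus the minimizer, which proves item 1.

*Crossings.* The minimizer has a transversal zero of $\nu$ at which $0<\rho<1/2$, and such a zero persists under uniform convergence. When $\nu(s_0)=0$, take for $s_1$ a zero of $\nu$ nearest to $s_0-\ell\rho$. Items 2 and 3 now follow by contradiction, applying item 1 to a sequence of counterexamples (with $\bar\rho=1/n$ and $C=n$ for the existence of the constants). ∎

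We now fix three constants, independently of $\eta$ and $I$.

- Decrease $\bar\rho$ so that $\bar\rho\le1/10$ and $2C\bar\rho\le1$, and so that the bang arc from $P$ to any level $|\nu|\le\bar\rho$ ends with $|\zeta|,|\xi|\le1/100$.
- Choose $0<\theta\le1/300$ with $4\theta+\sqrt\theta\le\bar\rho$.
- Choose an integer $L\ge800$ such that, on a unit interval, the inequalities $|\xi''|\le10$ and $\int\xi^2\le432/(L-403)$ imply $|\xi|,|\xi'|\le\theta$. Such an $L$ exists by Ascoli's theorem.

### 2.4. Global estimates

Put
$$Z=\max(\zeta,X-\log3),\qquad g(Y)=\tfrac14\min\{(Y-1)^2,1\}.$$
Thus $Z=\zeta$ for $Y\le3$, and $Z=X-\log3$ for $Y\ge3$.

Any network can be written in the coordinates and the time of $\Sigma_\eta$, as
$$(\zeta,\xi)'=f(\zeta,\xi,W),\qquad W'=aW^mu,\qquad f=(f_1,f_2).$$
We call it *adapted* if the following inequalities hold in its triangle $\Delta$, for all $v\in I$ and $|u|\le1$.

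- **(A1)** Where $|Z|\le3$, one has $\zeta'<\frac1{2L}-g(Y)$ if $Y\le3$, and $X'<-\frac12$ if $Y\ge3$.
- **(A2)** Where $\zeta=1/2$ and $Y\le3$, one has $\zeta'<0$.
- **(A3)** Where $|\zeta|\le3$ and $1/3\le Y\le3$, one has $|f_2-e^{-\xi}+W|<\theta$. In particular, $|Y'-(1-WY)|<1/100$ there.
- **(A4)** On $K$, one has $|\xi''|<10$, $|\partial_\zeta f_i|<10^{-3}$, $|\partial_\xi f_1|<3$ and $\partial_\xi f_2<-1/4$.

**Lemma 2.3.** *There is $\eta_1\in(0,\eta_0]$, independent of $I$, such that for $\eta\le\eta_1$ the network $\Sigma_\eta$ is adapted and leaves $\{Z\le0\}$ forward invariant. If $I$ is compact, every network close enough to $\Sigma_\eta$ is adapted.*

*Proof.* Take $\eta$ so small that $r\ge8$ and that $\{\zeta\le3,\ Y\le3\}$ lies in the interior of $\Delta$. Conditions (A3) and (A4) follow from Proposition 1. For (A1), we consider three regions of $\{|Z|\le3\}$.

If $Y\ge3$, then $X\ge-2$. By monotonicity, $X'\le h\le h|_{X=-2,\,Y=3}$, and this bound tends to $-1$.

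If $\xi\le-3$, then $x\le x_*$ and $y\le y_*$. We have $x_*-x\le x_*|X|/r$ and $y_*=O(\eta)$. Hence
$$\frac x{x_*}\Gamma=\frac{\phi(x+y)-bx}{\eta x_*}-e^{2X/r-\xi}\le C_1(1+|\xi|)-e^{|\xi|/2},$$
with $C_1$ independent of $\eta$. Thus $\Gamma\le-1$ for $\xi\le-\xi_1$, where $\xi_1\ge3$ is independent of $\eta$.

On the compact region $-\xi_1\le\xi\le\log3$, the function $\Gamma$ converges to $-(Y-1)^2/Y\le-g(Y)$. This completes (A1).

On this last region, $\Gamma_{\xi\xi}<0$ for small $\eta$. Therefore $\Gamma(0,\xi)\le0$ for all $\xi\le\log3$. Since $\Gamma_\zeta<0$, we get $\Gamma<0$ for $0<\zeta\le3$ and $Y\le3$. This proves (A2). It also shows that $Z$ decreases wherever $0<Z\le3$, which gives the invariance.

Finally, fix $\eta$ and a compact $I$. For all nearby networks, with uniform positive constants,
$$\zeta'\le C_2/x-c_2\,x/y+C_2.$$
On $\{|\zeta|\le3\}$, the ratio $x/y$ is comparable to $x^{1-r}$. So $\zeta'\le-1$ there for all sufficiently small $Y$, uniformly in the network. What remains of (A1)–(A4) consists of strict inequalities on compact sets, and these persist. ∎

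From now on, $\eta\in(0,\eta_1]$ is fixed. For an adapted network, $\{Z\le1/2\}$ is forward invariant by (A1) and (A2).

Along a trajectory leaving $O$, the concentrations $x$ and $y$ are initially of exact orders $t$ and $t^2$. Since $r>2$, we have $Z\to-\infty$ as $t\downarrow0$. Such a trajectory therefore stays in $\{Z\le1/2\}$, and in $\{Z\le0\}$ for $\Sigma_\eta$.

**Lemma 2.4 (confinement).** *Consider a trajectory of an adapted network which ends at $s=0$ with $Z(0)\ge-2$. Assume that it starts from $O$, or that it is defined on $[-L,0]$ and lies in $\{Z\le1/2\}$. Then:*

1. *It is defined on $[-L,0]$.*
2. *On $[400-L,0]$, it lies in $K$ and satisfies $\zeta\ge-5/2$.*
3. *One has $\rho\le\bar\rho$ at some time in $[402-L,-1]$.*

*Proof.* By (A1), $Z'\le1/(2L)-g(Y)$ almost everywhere on $\{Z\ge-3\}$. Going backward from $0$, we thus have $Z\ge-5/2$ for a duration $L$. In particular, a trajectory from $O$ must have started before $-L$. Integration gives
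$$\int_{-L}^0g(Y)\,ds\le3 .$$
Hence $Y$ spends a time at most $300$ outside $[0.8,1.2]$.

Suppose that $W\notin[1/2,2]$ at some time of $[-L,0]$. Since $|W'|\le1/2400$ when $W\in[1/2,2]$, there is a subinterval of length $400$ on which $W\le2/3$ throughout, or $W\ge3/2$ throughout. On it, by (A3), $Y'$ has a fixed sign and $|Y'|\ge0.19$ whenever $Y\in[0.8,1.2]$. So $Y$ spends a time less than $3$ in this range, a contradiction. Thus $W\in[1/2,2]$ on $[-L,0]$.

The variable $Y$ visits $[0.8,1.2]$ before the time $400-L$. Afterwards it stays in $[1/3,3]$, because (A3) gives $Y'>0$ at $Y=1/3$ and $Y'<0$ at $Y=3$. This proves item 2.

On $K$ we have $\xi^2\le144\,g(Y)$. So $\int\xi^2\le432/(L-403)$ on some unit subinterval of $[402-L,-1]$. There $|\xi|,|\xi'|\le\theta$, and (A3) gives $|\nu|\le4\theta$. ∎

**Lemma 2.5 (comparison).** *Let a trajectory of an adapted network lie in $K\cap\{-5/2\le\zeta\le1/2\}$ on $[s,0]$. With the control held fixed,*
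$$\partial X(0)/\partial\zeta(s)\ge e^s/2.$$
*If $q_0\in\{O,P\}$ and $X\le X^*$ at all points accessible from $q_0$, then*
$$G_{q_0}(q(s))\le2e^{-s}\big(X^*-X(0)\big).\tag{8}$$

*Proof.* For a solution of the variational equation in $K$ with $\delta W=0$, the slope $\chi=\delta\xi/\delta\zeta$ satisfies
$$\chi'=\partial_\zeta f_2+\chi(\partial_\xi f_2-\partial_\zeta f_1)-\chi^2\partial_\xi f_1 .$$
By (A4), $\chi\chi'<0$ when $|\chi|=1/24$, and $(\log\delta\zeta)'\ge-1$ when $|\chi|\le1/24$. The cone $24|\delta\xi|\le\delta\zeta$ is therefore invariant. In this cone, $\delta X(0)\ge\frac12e^s\,\delta\zeta(s)$, which gives the first assertion.

Let $\hat q\in K$ be accessible from $q_0$, with $\hat q\succeq q(s)$. Apply the same control to all points of the segment from $q(s)$ to $\hat q$. These trajectories stay in $\{Z\le1/2\}$ and cannot leave $K$ through $Y=1/3$ or $Y=3$. As long as they all lie in $K$, the cone condition keeps their $\zeta$ above that of the original trajectory, hence above $-5/2$. So none of them leaves $K$.

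Integration along the segment now gives $X^*-X(0)\ge\frac12e^s(\hat\zeta-\zeta(s))$. ∎

## 3. Abnormal geodesics of maximal yield

In this section the network is $\Sigma_\eta$, and $I=(0,\infty)$ is allowed.

### 3.1. The maximal yield and the crossing times

Let $\mathcal T$ be the set of trajectories on $[400-L,0]$ which lie in $K\cap\{-5/2\le\zeta\le0\}$ and satisfy $\rho\le\bar\rho$ somewhere in $[402-L,-1]$. Since (4) is affine in $u$, this set is compact for uniform convergence. It contains the constant trajectory $P$. Define
$$X^*=\max_{\mathcal T}X(0),\qquad d^*=x_*e^{X^*/r},\qquad N^*=\{x=d^*\}.$$

Consider a trajectory issued from $O$, or from an equilibrium in $\{Z\le0\}$. In the second case, extend it backward by rest. If it ends with $X\ge0$, then $Z\ge-\log3$ at the end, and by Lemma 2.4 its final part belongs to $\mathcal T$. Hence *all these trajectories satisfy $x\le d^*$*. Moreover $X^*>0$, because $u=-1$ gives $X'=0$ and $X''=a$ at $P$.

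Take $q\in\mathcal T$ with $\varepsilon:=X^*-X(0)\le X^*/2$. By (8), $G_P\le2e^L\varepsilon$ along it. Since $\xi(0)\ge X^*/2$, continuity provides $s_0\in[402-L,0]$ with
$$\min\big(\bar\rho,\sqrt{X^*/2}\big)\le\rho(s_0)\le\bar\rho.$$
Write $\rho_j=\rho(s_j)$. As long as
$$2e^L\varepsilon\le\bar\rho\,\rho_j^5,\tag{9}$$
Proposition 2 gives $|\zeta(s_j)|\le C\rho_j^5$ and a time $s_{j+1}$ such that
$$0<s_j-s_{j+1}\le C\rho_j,\qquad\nu(s_{j+1})=0,\qquad2\le\rho_j/\rho_{j+1}\le C.\tag{10}$$
For $j\ge1$ we choose it as in item 3 of that proposition. The iteration stays within the interval of definition, because $s_0-s_j\le2C\bar\rho\le1$. We call the $s_j$ the *crossing times*.

We also need the adjoint equations, which are valid for any network. With $\pi=(p_\zeta,p_\xi)$ and $\Phi=p_v$, the Hamiltonian of (2) is $H=r\eta v\,\pi\cdot f+u\Phi$. In the time $s$,
$$\pi'=-\pi\,\frac{\partial f}{\partial(\zeta,\xi)},\qquad v\Phi'=-\pi\cdot f-(\alpha-1)W\,\pi\cdot f_W.\tag{11}$$

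### 3.2. The Fuller phenomenon

**Theorem 3.1.** *For $\Sigma_\eta$ with $0<\eta\le\eta_1$, the following holds.*

1. *The largest concentration of $A$ accessible from $P$ is $d^*>x_*$, and there is a time minimal trajectory from $P$ to $N^*$.*
2. *Every trajectory from $P$ to $N^*$ has $v\in J$. It rests at $P$ until a time $t_\infty\ge0$. Afterwards it has $u=\pm1$, with infinitely many switching times $t_1>t_2>\cdots\to t_\infty$, and*
$$\frac{t_j-t_\infty}{t_{j+1}-t_\infty}\longrightarrow\mu.$$
3. *Every such trajectory lifts to a BC-extremal, and all its BC-extremal lifts are abnormal.*
4. *The time minimal value function for the target $N^*$ is finite at $P$ and infinite at all other equilibria near $P$.*

*Proof. Existence.* Take $q\in\mathcal T$ with $\varepsilon=0$. Then (9) always holds. The crossing times decrease to a limit $s_\infty$, while $\rho_j$ and $\zeta(s_j)$ tend to $0$. Thus $q(s_\infty)=P$, and $N^*$ is accessible from $P$.

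By (6), a trajectory in $\{Z\le0\}$ which is at $P$ at some time has $\zeta=\xi=0$, hence $W=1$, just before that time. *It was therefore at $P$ at all earlier times.* Also, since $\xi(s_j)\neq0$ for $j\ge1$, inequality (6) gives $\zeta<0$ on $(s_\infty,0]$.

Up to an initial rest, the trajectories from $P$ to $N^*$ are thus the elements of the compact set $\{q\in\mathcal T:X(0)=X^*\}$. The last time $s_\infty$ spent at $P$ is upper semicontinuous on this set. So the duration $\int_{s_\infty}^0ds/(r\eta v)$ has a minimum, which proves item 1.

By (5), any other equilibrium near $P$ has $\zeta<0$. A trajectory from it to $N^*$ would stay in $\{Z\le0\}$ and pass through $P$, which is impossible. This proves item 4.

*Abnormality.* Take a trajectory from $P$ to $N^*$, preceded by a period of rest. It maximizes the final $X$, and $v$ stays in the interior of $I$. So it has an extremal lift with $\pi(0)=(1,1)$ and $\Phi(0)=0$. Every BC-extremal lift is a multiple of this one, and $\pi$ never vanishes by (11).

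During the rest, $u=0$ forces $\Phi=0$. Since $f=0$ there, we get $\mathbf M=0$ and, by (11), $p_\xi=0$. This proves item 3. Using $\mathbf M=0$ and setting $\Psi=\Phi/v$, we obtain from (11)
$$\Psi'=(\alpha-1)Wv^{-2}p_\xi,\qquad p_\xi'=-p_\zeta\Gamma_\xi-p_\xi E_\xi.\tag{12}$$

*The zeros of $\Psi$ after $s_\infty$ are isolated.* Suppose they accumulate at a point of $(s_\infty,0]$. By Rolle's theorem, $\Psi=p_\xi=p_\xi'=0$ there. Then $\mathbf M=0$ and (12) give $\Gamma=\Gamma_\xi=0$. But $\zeta<0$, so $\Gamma(\zeta,0)>0$. As $\Gamma(\zeta,\cdot)$ is concave, its value at a critical point is positive, a contradiction.

*The switchings near $s_\infty$.* Apply item 1 of Proposition 2 at the times $s_j$. The possible limits are the two Fuller minimizers ending at $(\pm1,0)$. We have
$$s_j-s_\infty\le2C\rho_j,\qquad\Gamma_\xi=-2c\,\xi+O(\xi^2+|\zeta|),\qquad p_\zeta(s_\infty)\neq0,$$
and $p_\xi=\Psi=0$ before $s_\infty$. Integrate (12) from $s_\infty$. Along each convergent subsequence, $\rho_j^{-4}\Psi(s_j+\rho_j\sigma)$ converges in $C^1_{\rm loc}$ to a nonzero multiple of Fuller's switching function.

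For large $j$, the function $\Psi$ therefore has exactly one zero in $[s_{j+1},s_j]$. This zero is simple and equals $s_j-(\ell_1+o(1))\rho_j$, for a constant $\ell_1\in(0,\ell)$. By item 3 of Proposition 2,
$$\rho_j/\rho_{j+1}\to\mu,\qquad (s_j-s_\infty)/\rho_j\to\ell\mu/(\mu-1).$$
This gives the ratio $\mu$ in the time $s$. Since $ds/dt$ is continuous and positive, item 2 follows. ∎

### 3.3. The number of phases needed from pure reactants

**Theorem 3.2.** *For $\Sigma_\eta$ with $0<\eta\le\eta_1$, and for every $v_0\in I$, the supremum of $x$ over the trajectories from $O$ is $d^*$, and it is not attained. As $d\uparrow d^*$,*
$$n(d)\sim\frac1{5\log\mu}\,\log\frac1{d^*-d}.\tag{13}$$
*Every concatenation from $O$ to $\{x=d\}$, time minimal or not, has at least $(1-o(1))\,n(d)$ bang arcs.*

*Proof.* We know that $x\le d^*$. Equality would force a passage through $P$, which is impossible from $O$. Put $\varepsilon=r\log(d^*/d)$, which is comparable to $d^*-d$.

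*Lower bound.* For small $\varepsilon$, a trajectory from $O$ to $\{x=d\}$ ends with an element of $\mathcal T$. Let $k$ be the first index for which (9) fails, so that $\rho_k=O(\varepsilon^{1/5})$.

Fix $\mu_1>\mu$. By Proposition 2, there is $\tau>0$ such that $\rho_j/\rho_{j+1}\le\mu_1$ whenever
$$1\le j<k,\qquad\rho_j\le\tau,\qquad\varepsilon\le\tau\rho_j^5.$$
By (9) and (10), the number of other indices $j<k$ is bounded independently of $\varepsilon$ and of the trajectory. For those indices the ratio is at most $C$. Since $\rho_0$ is bounded below,
$$k\ge\frac{\log(1/\varepsilon)}{5\log\mu_1}-O(1).$$
On each interval $[s_{j+1},s_j]$ with $1\le j<k$, the variable $v$ leaves $v_*$ and returns to it. There are thus at least $k$ phases. Letting $\mu_1\downarrow\mu$ gives the lower bound in (13).

*Bang arcs.* On a singular arc, (11) gives $\pi\cdot f=(\alpha-1)Wp_\xi$, that is,
$$p_\zeta\Gamma=(\alpha W-E)p_\xi.$$
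Near $P$, the factor $\alpha W-E$ is close to $\alpha-1>0$. So $p_\zeta\ne0$ and $p_\xi=O(|p_\zeta\Gamma|)$. Differentiating the first identity and using $(\pi\cdot f)'=-p_\xi W'$, we get $p_\xi'=O(|p_\xi|)$. The equation for $p_\xi$ then shows that
$$|\Gamma_\xi|\le C_3|\Gamma|$$
at all points of singular arcs near $P$, with $C_3$ depending only on the network.

At $s_j$ with $1\le j<k$, however, $\Gamma=O(\rho_j^4)$ and $|\Gamma_\xi|=2c\rho_j^2+O(\rho_j^4)$. So, apart from a bounded number of them, these times lie on bang arcs. They lie on distinct bang arcs, because $v(s_j)=v_*$. This gives at least $k-O(1)$ bang arcs.

*Upper bound.* Fix a trajectory $q^*$ of Theorem 3.1, with its crossing times $s_j$. It has $j+O(1)$ arcs after $s_j$, and $\rho_j=\mu^{-j+o(j)}$.

Starting from $P$, use two bang arcs to move $\nu$ from $0$ to a small value $\lambda$ and back to $0$. By (7), applied at the scale $|\lambda|$, the endpoint satisfies
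$$\xi=\lambda|\lambda|/a+O(|\lambda|^3),\qquad\zeta=O(|\lambda|^5).$$
For large $j$, the intermediate value theorem gives $\lambda=O(\rho_j)$ for which the endpoint has the same $\xi$ and $W$ as $q^*(s_j)$. The two points then differ by $O(\rho_j^5)$. Continue with the control of $q^*$. By Lipschitz dependence on initial data over a time at most $L$, the final $X$ is at least $X^*-O(\rho_j^5)$.

From $O$, bring $v$ to $v_*$ and wait. The state comes arbitrarily close to $P$, and the same program achieves the same estimate. Hence $j+O(1)$ phases suffice to reach $X^*-\mu^{-5j+o(j)}$. This proves that the supremum is $d^*$, and gives the upper bound in (13). ∎

## 4. An open set of networks without a switching bound

The networks $\Sigma_\eta$ satisfy two equalities between activation energies. We now remove them.

**Theorem 4.1.** *Let $0<\eta\le\eta_1$, and let $I$ be compact, with $J$ in its interior. There is an open set $\mathcal O\subset(0,\infty)^8$, whose closure contains $\Sigma_\eta$, with the following property. Take any network in $\mathcal O$ and any $v_0\in I$, and let $d^\sharp$ be the supremum of $x$ over the trajectories from $O$. Then $d^\sharp$ is not attained, and there is $c_0>0$ such that, for all $d<d^\sharp$ close enough to $d^\sharp$:*

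1. *$n(d)\ge c_0\log\dfrac1{d^\sharp-d}$.*
2. *Time minimal trajectories from $O$ to $\{x=d\}$ exist, and none of them is a concatenation of fewer than $c_0\log\dfrac1{d^\sharp-d}$ arcs.*

*Proof. The open set.* Change $\alpha_3$ and $\beta_3$ so that $k_3/v=\eta W^\gamma$, with $\gamma<1$ close to $1$. Then $f_1=\Gamma+W-W^\gamma$ and $f_2=E-W$. Thus, on $K$,
$$\partial_Wf_2\neq0,\qquad\partial_W^2f_1-\frac{\partial_Wf_1}{\partial_Wf_2}\,\partial_W^2f_2>0.\tag{14}$$
Let $\mathcal O$ be the set of networks satisfying (14) in a small open neighbourhood of $\Sigma_\eta$. It is open, and its closure contains $\Sigma_\eta$.

For $v=v_*$, the equilibrium $P$ is nondegenerate, so it continues to an equilibrium $P'$ of nearby networks. We take the neighbourhood so small that its networks are adapted, that $X(P')>-1/4$, and that the bang arc from $P'$ to any level $|\nu|\le\bar\rho$ ends with $|\zeta|,|\xi|<1/50$.

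Fix a network in $\mathcal O$. From $O$, one can approach $P'$ with $v=v_*$. Hence $X^\sharp:=r\log(d^\sharp/x_*)>-1/4$, and each level $|\nu|\le\bar\rho$ contains an accessible point with $|\zeta|,|\xi|<1/50$. Consequently, for $q\in K$,
$$\rho\le\bar\rho\ \text{ and }\ G_O(q)\le1\quad\Longrightarrow\quad\zeta\ge-2.\tag{15}$$

*A consequence of (14).* Consider a singular extremal in $K$ satisfying (1), with $\mathbf M\ge0$. Along it,
$$r\eta v\,\pi\cdot f=\mathbf M,\qquad\partial_v(v\,\pi\cdot f)=0,\qquad\partial_v^2(v\,\pi\cdot f)\le0.$$
So $\pi\cdot f_W=O(\mathbf M)$ and $\pi\cdot f_{WW}\le O(\mathbf M)$. Eliminating $p_\xi$ and using (14), we obtain a constant $C_4$ such that
$$p_\zeta\le C_4\mathbf M.\tag{16}$$

*Every equilibrium $Q\in K$ can be improved.* Consider the trajectories from $Q$, of duration $t_f=1$ and with $v$ in the interior of $I$, which return to the initial values of $\xi$ and $v$. Suppose that rest maximizes the final $\zeta$ among them.

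Any lift given by Section 1.1 then has $\Phi=0$, $\mathbf M=0$, $\pi\cdot f_W=0$ and $p_\zeta(t_f)\ge0$. Since $\partial_Wf_2\ne0$, we get $p_\zeta>0$, and the lift is unique up to a positive factor. So (1) holds, which contradicts (16). Therefore one of these trajectories strictly increases $\zeta$.

*Long phases have a gap.* We claim that there are $S,\tau>0$ with the following property. If a trajectory from $O$ lies in $K$ and has $G_O\le\tau$ on an $s$-interval of length $S$, then $v$ is not monotone on this interval.

Otherwise, there are monotone pieces whose lengths tend to infinity and on which $G_O\to0$ uniformly. They contain subpieces whose lengths tend to infinity and on which the oscillation of $v$ tends to $0$. After centring and extraction, these converge to a complete trajectory in $K$ with constant $v$. The equilibrium $Q$ for this $v$ attracts compact subsets of the interior of $\Delta$ uniformly, so the limit is the constant trajectory $Q$.

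We thus have accessible points $q_n\to Q$ in $K$ with $G_O(q_n)\to0$. By (A3), $1/3<Y(Q)<3$. Apply from $q_n$ the control that improves $Q$. The variable $v$ returns exactly to its initial value, the change in $\xi$ tends to $0$, and the change in $\zeta$ has a positive limit. For large $n$ the endpoint lies in $K$, because $Z\le1/2$. This contradicts $G_O(q_n)\to0$ and proves the claim.

*Counting phases.* Let a trajectory from $O$ end at $s=0$ with $X(0)\ge X^\sharp-\varepsilon$, where $\varepsilon>0$ is small. Put $\Lambda=\frac13\log(1/\varepsilon)$.

Since $Z(0)\ge-2$, Lemma 2.4 confines the final part of the trajectory to $K$, and provides a time $s\le-1$ in this part with $\rho\le\bar\rho$. If $s\ge-\Lambda$, then (8) gives $G_O(q(s))\le2\varepsilon^{2/3}\le1$. By (15), $Z(s)\ge-2$, so Lemma 2.4 applies again with $s$ as final time.

After finitely many repetitions, we find that the trajectory is defined on $[-\Lambda,0]$ and lies there in $K\cap\{\zeta\ge-5/2\}$. By (8), $G_O\le2\varepsilon^{2/3}\le\tau$ on this interval. By the claim, it cannot be divided into fewer than $\lfloor\Lambda/S\rfloor$ phases, which proves item 1. A trajectory attaining $d^\sharp$ would satisfy this for all small $\varepsilon$, and would have infinite duration. Hence $d^\sharp$ is not attained.

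*Counting arcs.* Time minimal trajectories exist by Filippov's theorem, since $\Delta\times I$ is compact and the system is affine in $u$. Take one, and put $\varepsilon=r\log(d^\sharp/d)$. It maximizes $X$ at its final time $t_f$, since otherwise $\{x=d\}$ could be reached earlier.

Its restriction to $[-\Lambda,0]$ has $v$ in the interior of $I$. So it lifts to an extremal with $\pi(0)=(1,1)$, $\Phi(0)=0$ and $\mathbf M=\dot X(t_f)\ge0$. Prolong the trajectory with $u=0$ for a time $\sqrt\varepsilon$. Since $X\le X^\sharp$, Taylor's formula gives $\mathbf M=O(\sqrt\varepsilon)$. On the other hand, by Lemma 2.5,
$$p_\zeta(s)=\partial X(0)/\partial\zeta(s)\ge\tfrac12\varepsilon^{1/3}\qquad\text{on }[-\Lambda,0].$$
For small $\varepsilon$, inequality (16) thus fails throughout $[-\Lambda,0]$. Hence there is no subinterval on which $u$ is smooth and $|u|<1$. If the trajectory is a concatenation, each of its arcs has constant control $\pm1$ within $[-\Lambda,0]$. There are therefore at least $\lfloor\Lambda/S\rfloor$ arcs. ∎

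## 5. Conclusion

The finite local syntheses known for the McKeithan network do not extend to a global bound on the number of arcs. For the networks $\Sigma_\eta$, the abnormal geodesics of maximal yield leave a degenerate equilibrium by chattering. Every nearly optimal temperature program from pure reactants must reproduce a logarithmic number of their oscillations. With temperature bounds, the number of arcs is also unbounded on an open set of networks, so a genericity assumption on the kinetics does not restore a bound.

The threshold $\eta_1$ comes from compactness arguments and is not explicit. We have not proved an upper bound on the number of switchings of the time minimal controls from $O$, and we do not know whether Theorem 4.1 holds without temperature bounds.
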